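# Identification of strictly convex production frontiers with unknown inefficiency and noise in all variables

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study a stochastic frontier model in which the observed inputs and outputs of a firm equal an efficient plan, minus a nonnegative inefficiency vector, plus a noise vector. The three terms are independent, and none has a parametric distribution. Plans fill a bounded, strictly convex frontier in two or more variables. Inefficiency has an exponential moment and has the origin in its support. Noise is a centrally symmetric vector plus finitely many independent factors with arbitrary distributions and unknown loadings. We prove that one cross section identifies the frontier up to a translation. The translation is also identified if noise is symmetric and the Laplace transform of each inefficiency component has no zeros in the closed right half-plane, as holds for every strictly decreasing density. If, in addition, inefficiency is generated by finitely many independent nonnegative factors, its distribution is identified. For symmetric noise we give a frontier estimator that is strongly consistent under further regularity conditions.

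*JEL classification:* C14; D24

*Keywords:* Stochastic frontier; Multiple outputs; Errors in variables; Deconvolution; Minkowski summands

## 1. Introduction

Since Farrell (1957), firms have been evaluated by their distance from a production frontier. The statistical problem is as follows. Collect a firm's quantities in a vector $z\in\mathbb R^N$, giving inputs a negative sign so that larger coordinates are better. The frontier $K$ consists of the feasible vectors that cannot be improved in one coordinate without being worsened in another. Observed firms miss $K$ because they are inefficient and because their data are noisy. We want to recover $K$ from the distribution of the observations.

Deterministic methods (Charnes et al., 1978; Deprins et al., 1984) handle many outputs and need no parametric form, but they exclude noise. Stochastic frontier models (Aigner et al., 1977; Meeusen and van den Broeck, 1977) admit noise in one equation and separate it from inefficiency by parametric assumptions. Martins-Filho and Yao (2007) took a useful step within the deterministic approach. They observed that when the first two moments of efficiency do not vary with inputs, the *shape* of a one-output frontier can be learned separately from its *location*. They left open the extension to multiple outputs, and the identification of stochastic frontiers under minimal added assumptions.

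Several later results weaken the parametric assumptions. Kneip et al. (2015) allow an unknown inefficiency distribution and a scalar normal error of unknown variance. Delaigle and Hall (2016) and Florens et al. (2020) allow an unknown symmetric error in one variable, and restrict the distribution of the signal so that it cannot be confused with that error. Nghiem et al. (2020) treat linear relations with symmetric errors in the variables. Schennach and Hu (2013) identify a nonlinear relation between two variables whose errors are mutually independent. The closest work is Gassiat et al. (2022), together with its application to support estimation by Capitao-Miniconi et al. (2023). These papers recover a multivariate signal up to translation under noise of unknown law, provided the noise splits into two independent blocks and the signal satisfies tail and dependence conditions. Such a split is doubtful in production data, where weather, demand and accounting errors affect many variables at once.

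In this paper we address both open questions in a single model, for frontiers that are bounded and strictly convex. Every variable may carry inefficiency and noise, independently of the firm's plan. First, we show that the shape of the frontier is identified from one cross section. Inefficiency may have any joint law on the nonnegative orthant that has an exponential moment and contains the origin in its support. Noise may be any centrally symmetric vector plus any finite number of independent, possibly skewed, factors. We need no instruments, prices, repeated measurements, densities or noise moments. Second, with symmetric noise, a nonparametric condition on the marginal laws of inefficiency identifies the location. Third, if inefficiency also has a factor structure, as in radial models, its law is identified. Fourth, for symmetric noise we obtain a consistent estimator. To our knowledge, no earlier result identifies a frontier when all variables are contaminated and both the inefficiency law and a dependent noise law are nonparametric.

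The argument is geometric. We attach a convex body to each real factor of the Laplace transform of the plans, in such a way that products become Minkowski sums. A factor that could be exchanged with symmetric noise has a symmetric body. A factor that could be exchanged with inefficiency has a body with a greatest or a least element. A strictly convex frontier has no nontrivial summand of these kinds.

Some of the tools have a long history. Zero sets of transforms are used in phase retrieval and blind deconvolution (Rosenblatt, 1984; Lane and Bates, 1987). Our bodies are modeled on Ostrowski's theorem for Newton polytopes (see Gao, 2001) and on the Titchmarsh–Lions theorem of supports. Their construction rests on Hörmander and Sigurdsson (1998). We remove independent factors by the differencing device familiar from Kagan et al. (1973).

The rest of the paper has four sections. Section 2 presents the model and the estimator. Section 3 gives the assumptions, lemmas and theorems. Section 4 contains examples in which identification fails, and Section 5 concludes. Proofs are in the Appendix.

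## 2. A nonparametric stochastic frontier model

We observe independent copies $Z^{(1)},\dots,Z^{(n)}$ of

$$Z=S-U+V\in\mathbb R^N,\qquad N\ge2. \tag{1}$$

Here $S$ is the firm's efficient plan, $U\ge0$ is its inefficiency and $V$ is noise. The three vectors are unobserved and mutually independent. We write $\mu$ for the law of $S$, $P$ for the law of $U$, and $K$ for the support of $\mu$. Thus $K$ is the part of the frontier that firms aim at. A *structure* is a triple of laws for $(S,U,V)$. Two structures are *observationally equivalent* if they give the same law of $Z$. Primes denote the elements of a second structure.

The coordinates may be levels or logarithms. In logarithms, the model $Y=\rho(X)R$ of Martins-Filho and Yao (2007) has the form (1) with

$$S=(-\log X,\ \log\rho(X)),\qquad U=(0,\ -\log R),\qquad V=0.$$

We replace their two moment restrictions by independence and we add convexity, so the two models are not nested.

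If the inputs $X$ are measured exactly, one may condition on them and let $Z$ contain only log outputs. This gives the multiplicative model

$$Y_j=Y_j^*R_je^{V_j},\qquad R_j\in(0,1],\qquad j=1,\dots,N, \tag{2}$$

where $Y^*$ lies on the output frontier available to $X$. The planned output mix is unobserved, and all conditional laws may depend on $X$.

When $V$ is symmetric, its characteristic function is real. This suggests matching only the phase of the data, as in Delaigle and Hall (2016). For $\theta=(\mu,P)$, let $\phi_\theta$ be the characteristic function of $S-U$. Let $\hat\phi_n$ be the empirical characteristic function of the sample and $w$ the standard normal density on $\mathbb R^N$. Define

$$C_n(\theta)=\int\Big|\operatorname{Im}\big\{\hat\phi_n(\eta)\overline{\phi_\theta(\eta)}\big\}\Big|^2w(\eta)\,d\eta .$$

Section 3.3 specifies compact sets $\Theta_1\subset\Theta_2\subset\cdots$. Let $\hat B$ be the smallest integer $B$ with $\min_{\Theta_B}C_n\le(\log n)^2/n$. Let $(\hat\mu,\hat P)$ minimize $C_n$ on $\Theta_{\hat B}$, and estimate the frontier by $\hat K_n=\operatorname{supp}\hat\mu$. If no such $B$ exists, define $\hat K_n$ arbitrarily.

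## 3. Identification and asymptotic characterization of the estimator

### 3.1. The shape of the frontier

Vector inequalities are coordinatewise. A point $z$ of a set is *undominated* if the set contains no $z'\ge z$ with $z'\ne z$.

**Assumption A1.** (1) $K$ is compact and equals the set of undominated points of its convex hull $\operatorname{conv}K$. (2) $K$ contains no line segment.

**Assumption A2.** (1) $U$ takes values in $[0,\infty)^N$, and $0$ belongs to its support. (2) $\mathrm Ee^{\delta\|U\|}<\infty$ for some $\delta>0$.

**Assumption A3.** $V=V_0+\sum_{k=1}^m a_k\omega_k$ for some $m\ge0$ and nonzero $a_k\in\mathbb R^N$. The vector $V_0$ and the scalars $\omega_1,\dots,\omega_m$ are mutually independent, and $V_0$ has the same law as $-V_0$.

A1 holds when $K$ is the graph of a continuous, strictly concave and strictly decreasing function on a compact convex subset of $\mathbb R^{N-1}$. No differentiability is needed. A2(1) says that a firm can be nearly efficient in all variables at once. It does not require an atom at zero or any rate of approach, and the components of $U$ may be dependent.

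In A3 the number of factors, the loadings and all laws are unknown, and $m$ may exceed $N$. The assumption covers every symmetric noise vector, every noise vector with independent coordinates, and independent sums of the two. It neither contains nor is contained in the two-block condition of Gassiat et al. (2022).

We need some notation from complex analysis. For a nonzero real measure $\sigma$ with compact support, possibly signed, put

$$F_\sigma(\lambda)=\int e^{\lambda\cdot s}\,\sigma(ds),\qquad\lambda\in\mathbb C^N.$$

A *divisor* $D$ is a locally finite family of irreducible analytic hypersurfaces $\Sigma\subset\mathbb C^N$ with integer multiplicities $D(\Sigma)\ge0$. The divisor $\operatorname{div}f$ of an entire function records its zeros. We call $D$ *real* if $D(\bar\Sigma)=D(\Sigma)$ for all $\Sigma$, and *even* if $D(-\Sigma)=D(\Sigma)$ for all $\Sigma$. For $t\ge1$ and $r>1$ let

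$$u_{f,t}(\lambda)=\frac{\log|f(t\lambda)|}{t},\qquad A_rf=\frac1{\log r}\int_r^{r^2}u_{f,t}\,\frac{dt}t .$$

The positive current $dd^cA_rf$ is a rescaled density of the zeros of $f$. It depends only on $D=\operatorname{div}f$, and we denote it by $A_rD$. Finally, put $\mathcal C_+=\{\lambda:\operatorname{Re}\lambda_j>0\text{ for all }j\}$ and $\mathcal C_-=-\mathcal C_+$.

**Lemma 1.** *Let $\operatorname{div}F_\sigma=D_1+\dots+D_k$, where the $D_j$ are real divisors. Every sequence $r\to\infty$ has a subsequence along which each $A_rD_j$ converges to a current $T_j$. Each $T_j$ determines, up to translation, a nonempty compact convex set $M_j\subset\mathbb R^N$, and:*

(a) *$M_1+\dots+M_k$ is a translate of the convex hull of the support of $\sigma$.*

(b) *If $D_j$ is even, then $M_j$ is centrally symmetric.*

(c) *If $T_j=0$ on $\mathcal C_+$, then $M_j$ has a greatest element. If $T_j=0$ on $\mathcal C_-$, then $M_j$ has a least element.*

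(d) *If $M_j$ is a point, then $T_j=0$.*

We call $M_j$ the *body* of $D_j$ along the subsequence. The $D_j$ need not be divisors of Laplace transforms of measures, which is why the theorem of supports cannot be used directly.

**Lemma 2.** *Assume A1 and let $\operatorname{conv}K=M+M'$ with $M$ and $M'$ compact and convex. If $M$ has a greatest element, has a least element, or is centrally symmetric, then $M$ is a point.*

These two lemmas, with Lemmas 3 and 4 in the Appendix, give the main result.

**Theorem 1.** *Suppose that two structures satisfy A1–A3 and are observationally equivalent.*

(a) *There is $c\in\mathbb R^N$ such that $K'=K+c$.*

(b) *If $N=2$, then $S'$ has the same law as $S+c$.*

Every feature of $K$ that is invariant under translation is therefore identified. In logarithmic coordinates this includes the elasticities along the frontier. In model (2) ordinary convexity suffices, because taking logarithms makes it strict. Linear and piecewise linear output frontiers are thus covered.

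**Corollary 1.** *In model (2), suppose that conditionally on $X=x$:*

- *$Y^*$, $R$ and $V$ are independent, $U=-\log R$ satisfies A2, and $V$ satisfies A3;*
- *the support of $Y^*$ is the graph of a continuous, positive, concave and strictly decreasing function on a compact rectangle in $(0,\infty)^{N-1}$.*

*Then, for almost every $x$, this graph is identified up to one scale factor for each output. Among structures in which the laws of $R$ and $V$ do not depend on $x$, the scale factors do not depend on $x$.*

### 3.2. Location and the distribution of inefficiency

Under A3 a constant can be moved between $S$ and $V$, so location requires further assumptions.

**Assumption A4.** (1) $V$ has the same law as $-V$. (2) For each $j$, $\mathrm Ee^{-zU_j}\ne0$ whenever $\operatorname{Re}z\ge0$.

**Assumption A5.** $U=\sum_{k=1}^l b_k\tau_k$ for some $l\ge0$, nonzero vectors $b_k\ge0$ and independent scalars $\tau_k\ge0$.

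A4(2) holds whenever $U_j$ has a density $p$ that is strictly decreasing on an interval starting at zero and vanishes elsewhere. Indeed, with $\kappa=-dp$ on $(0,\infty)$,

$$z\,\mathrm Ee^{-zU_j}=\int(1-e^{-zx})\,\kappa(dx),$$

and the right side has positive real part for $\operatorname{Re}z\ge0$, $z\ne0$. This covers the half-normal and exponential laws. A4(2) also holds for gamma laws, for laws with mass greater than $1/2$ at zero, and for independent sums of such variables.

A5 contains the usual radial and directional models, for which $l=1$. It also allows independent variable-specific inefficiencies together with common components. The number $l$, the directions $b_k$ and the laws of the $\tau_k$ are unknown.

**Theorem 2.** *Suppose that two structures satisfy A1, A2 and A4 and are observationally equivalent.*

(a) *$K'=K$.*

(b) *If both satisfy A5, then $U'$ has the same law as $U$.*

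(c) *If $N=2$, then $S'$ has the same law as $S$, and $U_j'$ has the same law as $U_j$ for $j=1,2$. Here A5 is not needed.*

When $l=1$ and inefficiency is not identically zero, part (b) identifies its direction. The choice between input and output orientation is then determined by the data.

### 3.3. Consistency

Let $\Theta_B$ be the set of pairs $(\mu,P)$, with $P$ carried by $[0,\infty)^N$, that satisfy the following conditions.

(i) $K=\operatorname{supp}\mu$ lies in the ball $\|s\|\le B$, and its projection on the first $N-1$ coordinates is convex. For each $s\in K$ there is $p\in[1/B,B]^N$ such that $p\cdot(s'-s)\le-\|s'-s\|^2/B$ for all $s'\in K$.

(ii) $\int e^{\|u\|/B}P(du)\le B$. For $0<\epsilon\le1$ and $s\in K$, both $\mu\{s':\|s'-s\|\le\epsilon\}$ and $P\{u:\|u\|\le\epsilon\}$ are at least $\epsilon^B/B$.

To estimate location we add:

(iii) $\left|\int e^{-zu_j}P(du)\right|\ge(1+|z|)^{-B}/B$ for all $j$ and $\operatorname{Re}z\ge0$.

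These are quantitative forms of A1, A2 and A4(2). The estimator does not require the true $B$ to be known. Let $d_H$ denote Hausdorff distance.

**Theorem 3.** *Suppose that $V$ has the same law as $-V$ and that $(\mu,P)\in\Theta_B$ for some $B$. Then $\inf_c d_H(\hat K_n,K+c)\to0$ almost surely. If (iii) is included in the definition of the sets $\Theta_B$, then $d_H(\hat K_n,K)\to0$ almost surely.*

## 4. Examples

Each example drops one condition and keeps the others.

*Flat frontiers.* Let $N=2$ and $U=0$. Let $S$ and $V$ be uniform on two segments that are centered at the origin and have different negative slopes. Interchanging $S$ and $V$ leaves $Z$ unchanged. Without A1(2), not even the slope is identified.

*Noise restricted only by its mean.* Let $U=0$, and let $S$ and $V$ have mean zero and supports of different shapes, both satisfying A1. Again they can be interchanged. Hence A3 cannot be replaced by a zero mean condition, even for bounded noise.

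*No firm is nearly efficient in all variables.* Take two frontiers of different shapes that satisfy A1, translated so that each coordinate has maximum zero on each. Let them be the supports of $S$ and $-U$, and let $V=0$. Then $S$ and $-U$ can be interchanged. It is therefore not enough that zero belongs to the support of each $U_j$ separately.

*Inefficiency that depends on the plan.* Let $S$ be uniform on the positive quarter of the unit circle, let $U=0$, and let $V$ be uniform on the unit disc. Let $K'$ be the positive quarter of the circle of radius two. Draw $S'$ uniformly from the arc of $K'$ that dominates $Z$, and put $U'=S'-Z$ and $V'=0$. Both representations satisfy A1–A3, but $U'$ is not independent of $S'$, and the frontiers differ in shape.

*Symmetric inefficiency.* Let $U=\tau\mathbf 1$ and $V=0$, where $\tau$ is uniform on $[0,1]$ and $\mathbf 1=(1,\dots,1)$. The same data arise from $S'=S-\mathbf 1/2$, $U'=0$ and $V'=(1/2-\tau)\mathbf 1$. Without A4(2), symmetric noise does not identify location.

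## 5. Conclusion

The separation of shape from location extends to multiple outputs and to noise in all variables. For a bounded, strictly convex frontier, and with independent plans, inefficiency and noise, shape is identified under the nonparametric conditions A2 and A3. Location and the law of inefficiency are identified under the additional conditions of Theorem 2.

Several questions remain. We do not know whether the boundedness of $K$ or the exponential moment can be removed, or whether the law of the plans is identified when $N\ge3$. We prove no convergence rate and give no algorithm for the minimization that defines $\hat K_n$. The bounds of Brunel et al. (2021) and Capitao-Miniconi et al. (2023) for related problems suggest that uniform rates will be at best logarithmic when normal noise is allowed.

## Appendix

We abbreviate plurisubharmonic to psh and use the following known results.

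**(F1)** Every divisor on $\mathbb C^N$ is the divisor of an entire function. Every closed positive $(1,1)$-current on $\mathbb C^N$ equals $dd^cg$ for some psh $g$. A real distribution with positive $dd^c$ is represented by a unique psh function (see Lelong and Gruman, 1986; Hörmander, 1990).

**(F2)** Let $u_k$ be subharmonic on a connected open set and locally uniformly bounded above. Either $u_k\to-\infty$ locally uniformly, or a subsequence converges in $L^1_{\rm loc}$ to a subharmonic $u$. Along that subsequence, $\limsup u_k\le u$ at every point (Hörmander, 1983, Theorem 4.1.9).

**(F3)** Let $h$ be the support function of $\operatorname{supp}\sigma$. Let $\mathcal P_h$ be the set of psh $u$ such that $u(\lambda)\le h(\operatorname{Re}\lambda)$, with equality whenever $\lambda$ is a complex multiple of a real vector. Then $\{u_{F_\sigma,t}:t\ge1\}$ is relatively compact in $L^1_{\rm loc}$, and all its limits as $t\to\infty$ belong to $\mathcal P_h$ (Hörmander and Sigurdsson, 1998).

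**(F4)** If $O\subset\mathbb R^N$ is open and connected, a meromorphic function on $O+i\mathbb R^N$ extends meromorphically to $\operatorname{conv}O+i\mathbb R^N$. Indeed, it is a quotient of holomorphic functions (Kajiwara and Sakai, 1967), and these extend by Bochner's tube theorem (Hörmander, 1990, Theorem 2.5.10).

**(F5)** If $w_t\le0$ is subharmonic on $\operatorname{Re}z>0$ and $w_t(1)\to0$, then $w_t\to0$ in $L^1$ on every bounded subset of that half-plane. To see this, map the half-plane to the unit disc by $(z-1)/(z+1)$. The submean inequality bounds the $L^1$ norm on the disc by $\pi|w_t(1)|$, and the Jacobian is bounded below on bounded sets.

**Proof of Lemma 1.** Write $f=F_\sigma$. Fix $j$ and choose an entire $G$ with divisor $D_j$. We have $0\le dd^cu_{G,t}\le dd^cu_{f,t}$. By (F3) these currents have locally bounded mass, uniformly in $t\ge1$, so the required subsequence exists. The set $\mathcal P_h$ is convex, and it is compact by (F2). After passing to a further subsequence, we may therefore assume that $A_rf\to u\in\mathcal P_h$.

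*Step 1: normalizing a potential.* For $a>0$,

$$A_rG(a\lambda)-aA_rG(\lambda)=\frac a{\log r}\left(\int_{r^2}^{ar^2}-\int_r^{ar}\right)u_{G,t}(\lambda)\,\frac{dt}t .$$

The $dd^c$ of the right side tends to zero. The same identity for $f$ shows that $u$ is positively homogeneous of degree one. Also $u(\bar\lambda)=u(\lambda)$, since $\sigma$ is real.

Choose a psh $g$ with $dd^cg=T_j$. Since $D_j$ is real, we may average $g(\lambda)$ with $g(\bar\lambda)$ and assume that $g$ is invariant under conjugation. By the displayed identity, $g(a\lambda)-ag(\lambda)$ is pluriharmonic. Its distributional derivative in $a$ at $a=1$ is therefore $\operatorname{Re}\psi$, for an entire $\psi$ with real Taylor coefficients.

Expand $\psi=\sum_{p\ge0}\psi_p$ in homogeneous polynomials, with $\psi_1(\lambda)=b\cdot\lambda$ and $b\in\mathbb R^N$. Subtract $\operatorname{Re}\sum_{p\ne1}\psi_p/(p-1)$ from $g$. The derivative becomes $b\cdot\operatorname{Re}\lambda$, and integration gives

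$$g(a\lambda)=ag(\lambda)+(a\log a)\,b\cdot\operatorname{Re}\lambda. \tag{3}$$

Both sides are psh, so (3) holds at every point.

*Step 2: $g$ is homogeneous and vanishes on $i\mathbb R^N$.* Since $dd^cu\ge T_j$, there is a psh $g^*$ with $g+g^*=u$ everywhere. Fix $\xi\in\mathbb R^N$. The functions $g(z\xi)$ and $g^*(z\xi)$ are subharmonic in $z\in\mathbb C$, and their sum is $h(\xi\operatorname{Re}z)$. This sum is continuous, and it is harmonic on $\operatorname{Re}z>0$. Hence each term has both properties.

By (3), the function $g(z\xi)-(b\cdot\xi)\operatorname{Re}(z\log z)$ is homogeneous of degree one on the right half-plane. It is also harmonic and invariant under conjugation, so it equals $g(\xi)\operatorname{Re}z$. Letting $z\to i$ gives $g(i\xi)=-\pi\, b\cdot\xi/2$. The left side is even in $\xi$, so $b=0$. Thus $g$ is homogeneous and vanishes on $i\mathbb R^N$. Homogeneity and upper semicontinuity also give $g(\lambda)\le C\|\lambda\|$.

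*Step 3: the body.* For $\xi,\eta\in\mathbb R^N$ put $q(z)=g(z\xi+i\eta)$. This subharmonic function vanishes on the imaginary axis and is at most $C(1+|z|)$. Moreover,

$$\limsup_{x\to+\infty}q(x)/x=\limsup_{x\to+\infty}g(\xi+i\eta/x)\le g(\xi).$$

The Phragmén–Lindelöf theorem gives

$$q(z)\le g(\xi)\operatorname{Re}z\quad(\operatorname{Re}z\ge0),\qquad\text{and in particular}\qquad g(\xi+i\eta)\le g(\xi). \tag{4}$$

By (4) and the three lines theorem applied to $g(\xi_0+z(\xi_1-\xi_0))$, the restriction of $g$ to $\mathbb R^N$ is convex. Being finite and homogeneous, it is the support function of a compact convex set $M_j$.

Two homogeneous, conjugation invariant potentials of one current differ by a pluriharmonic function with the same properties, that is, by $c\cdot\operatorname{Re}\lambda$ for some $c\in\mathbb R^N$. So $T_j$ determines $M_j$ up to translation. Applying this remark to $u$ and the sum of the $k$ potentials proves (a). Applying it to $g(\lambda)$ and $g(-\lambda)$ proves (b). If $M_j$ is a point, translate it to $0$. Then $g\le0$ on $\mathbb C^N$ by (4), so $g$ is constant. This proves (d).

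*Step 4: proof of (c).* Suppose that $g$ is pluriharmonic on $\mathcal C_+$, and take $\xi\in(0,\infty)^N$. By (4), $g(\xi)\operatorname{Re}z-q(z)$ is nonnegative and harmonic on the right half-plane.

Its traces on the lines $\operatorname{Re}z=x$ tend to zero in $L^1_{\rm loc}$ as $x\downarrow0$. This follows from $q(iy)=0$, the local Riesz representation of the subharmonic function $q$ on $\mathbb C$, and the bound

$$\int_{\mathbb R}\big|\log|x+iy-\zeta|-\log|iy-\zeta|\big|\,dy\le\pi|x|,\qquad\zeta\in\mathbb C.$$

The boundary measure in its Herglotz representation is therefore zero, and $q(z)$ is a multiple of $\operatorname{Re}z$ on the half-plane. Since $g$ is continuous on $\mathcal C_+$, we have $q(x)/x\to g(\xi)$. Thus $g(\xi+i\eta)=q(1)=g(\xi)$ on $\mathcal C_+$.

A pluriharmonic function that does not depend on $\eta$ is affine in $\xi$. So the support function of $M_j$ equals $y\cdot\xi$ on $(0,\infty)^N$ for some $y$. This $y$ belongs to $M_j$ and is its greatest element. The case of $\mathcal C_-$ follows by reflection. □

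**Proof of Lemma 2.** We begin with two observations.

First, for $\xi\in(0,\infty)^N$, the maximizers of $\xi\cdot z$ on $\operatorname{conv}K$ form a convex set of undominated points. By A1 there is only one. Hence the maximizer on $M$ is also unique.

Second, every extreme point $y$ of $M$ is undominated in $M$. Indeed, $y$ is the lexicographic maximum of $M$ in some ordered basis. If $y'$ is the lexicographic maximum of $M'$ in that basis, then $y+y'$ is extreme in $\operatorname{conv}K$. It therefore lies in $K$ and is undominated, and so $y$ is undominated in $M$.

If $M$ has a greatest element, all its extreme points must equal that element. If $M$ has a least element, that element is extreme and hence undominated. In both cases $M$ is a point.

Now let $M$ be centrally symmetric, and translate its center to $0$. Let $y$ maximize $\mathbf 1\cdot z$ over $z\in M$ subject to $z\ge0$. The constraints are affine, and they hold at the relative interior point $0$ of $M$. Hence there is a Lagrange multiplier $\kappa\ge0$ such that $y$ maximizes $(\mathbf 1+\kappa)\cdot z$ on all of $M$ (Rockafellar, 1970, Theorem 28.2). By the first observation $y$ is extreme, and by symmetry so is $-y$. Since $-y\le y$, the second observation gives $y=0$. A symmetric set whose center is extreme is a point. □

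**Lemma 3.** *Under A1, $F_\mu$ does not vanish identically on any hyperplane $\{a\cdot\lambda=c\}$ with $a\in\mathbb R^N\setminus\{0\}$ and $c\in\mathbb C$.*

**Proof.** Fix $\zeta$ on the hyperplane. Suppose first that $a\ge0$ or $a\le0$. Projection along $a$ is then injective on $K$, so the projection of the complex measure $e^{\zeta\cdot s}\mu(ds)$ is nonzero. Its Fourier transform is $F_\mu(\zeta+i\eta)$, $\eta\perp a$, which is therefore not identically zero.

Otherwise there is $\xi\in(0,\infty)^N$ with $a\cdot\xi=0$. Let $s_0$ be the unique maximizer of $\xi\cdot s$ on $K$. As $t\to\infty$, the laws $e^{t\xi\cdot s}\mu(ds)/F_\mu(t\xi)$ converge to the point mass at $s_0$. Hence $F_\mu(\zeta+t\xi)/F_\mu(t\xi)\to e^{\zeta\cdot s_0}\ne0$. □

For a meromorphic $f$, let $\operatorname{ord}_\Sigma f$ be its order along $\Sigma$, negative at poles, and let $\check f(\lambda)=f(-\lambda)$. Given real vectors $v_1,\dots,v_m$, put $v_I=\sum_{k\in I}v_k$ and

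$$\Delta f(\lambda)=\prod_{I\subset\{1,\dots,m\}}f(\lambda+iv_I)^{(-1)^{|I|}}.$$

The operator $\Delta$ is multiplicative. If $v_k\perp a_k$, it sends any nonvanishing function of $a_k\cdot\lambda$ to $1$. For $m=0$ it is the identity.

**Lemma 4.** *Let $a_1,\dots,a_m\in\mathbb R^N\setminus\{0\}$, and let $f\not\equiv0$ be meromorphic on $\mathbb C^N$. There are arbitrarily small real vectors $v_k\perp a_k$ such that $\operatorname{ord}_\Sigma\Delta f=\operatorname{ord}_\Sigma f$ for every $\Sigma$ that has $\operatorname{ord}_\Sigma f\ne0$ and is not a hyperplane $\{a_k\cdot\lambda=c\}$.*

**Proof.** Let $\mathcal S$ be the countable family of hypersurfaces along which $f$ has nonzero order. Fix $\Sigma$ as in the statement, $\Sigma'\in\mathcal S$ and a nonempty $I$. The set of $(v_1,\dots,v_m)\in\prod_k a_k^\perp$ with $\Sigma+iv_I=\Sigma'$ is closed.

Suppose it had an interior point, and take $k\in I$. Then $\Sigma+iv=\Sigma$ for all small real $v\perp a_k$. An entire function defining $\Sigma$ would vanish on the whole hyperplane $\{a_k\cdot\lambda=c\}$ through any point of $\Sigma$. By irreducibility $\Sigma$ would be that hyperplane, which is excluded.

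By Baire's theorem, a dense set of choices avoids all these countably many closed sets. For such a choice, only the factor with $I=\emptyset$ has nonzero order along $\Sigma$. □

**Proof of Theorem 1.** (a) Write $F=F_\mu$ and $L(\lambda)=\mathrm Ee^{-\lambda\cdot U}$, and define $F'$ and $L'$ likewise. By A2(2), $L$ and $L'$ are holomorphic on

$$\Omega=\{\lambda:\operatorname{Re}\lambda_j>-\epsilon\text{ for all }j\}$$

for some $\epsilon>0$. Put $Q=F'/F$ and $\Phi=QL'/L$.

*Step 1: removing the noise.* For small real $\eta$, observational equivalence gives $\Phi(i\eta)=\mathrm Ee^{i\eta\cdot V}/\mathrm Ee^{i\eta\cdot V'}$. Let $a_1,\dots,a_m$ now list the loadings of both structures. The symmetric parts have even characteristic functions, so

$$\frac{\Phi(i\eta)}{\Phi(-i\eta)}=\prod_{k=1}^m\psi_k(a_k\cdot\eta)\qquad\text{for small real }\eta, \tag{5}$$

where the $\psi_k$ do not vanish near zero. This is the only consequence of observational equivalence that we use.

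Choose small $v_k\perp a_k$ by applying Lemma 4 to $Q/\check Q$. By (5), $\Delta\Phi=\Delta\check\Phi$ near $0$ in $i\mathbb R^N$, and hence on the connected set $\Omega\cap(-\Omega)$. The two functions therefore define one meromorphic function on $\Omega\cup(-\Omega)$. This is a connected tube with convex hull $\mathbb C^N$. By (F4) the function extends to a meromorphic function $\Psi$ on $\mathbb C^N$.

Put $\Gamma_+=\Psi/\Delta Q$ and $\Gamma_-=\Psi/\Delta\check Q$. Then

$$\Gamma_+=\Delta(L'/L)\ \text{ on }\Omega,\qquad\Gamma_-=\Delta(\check L'/\check L)\ \text{ on }-\Omega,\qquad\Delta(Q/\check Q)=\Gamma_-/\Gamma_+ .$$

*Step 2: splitting the zeros of $F$.* Define

$$d(\Sigma)=\operatorname{ord}_\Sigma F-\operatorname{ord}_\Sigma F',\qquad\nu_\pm(\Sigma)=|\operatorname{ord}_\Sigma\Gamma_\pm|+|\operatorname{ord}_{\bar\Sigma}\Gamma_\pm|.$$

By Lemma 3, $Q/\check Q$ has order zero along every hyperplane excluded in Lemma 4. Hence

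$$|d(\Sigma)-d(-\Sigma)|\le\nu_+(\Sigma)+\nu_-(\Sigma)\qquad\text{for all }\Sigma. \tag{6}$$

Let $D=\min(\operatorname{div}F,\operatorname{div}F')$ and $d_+=\max(d,0)$. Put

$$D_0(\Sigma)=\min\{d_+(\Sigma),d_+(-\Sigma)\},\qquad D_1=\min(d_+-D_0,\ \nu_+),\qquad D_2=d_+-D_0-D_1 .$$

These are real divisors, and $\operatorname{div}F=D+D_0+D_1+D_2$. The divisor $D_0$ is even, and $D_1\le\nu_+$. Since $d_+(\Sigma)-D_0(\Sigma)\le|d(\Sigma)-d(-\Sigma)|$, (6) gives $D_2\le\nu_-$.

*Step 3: inefficiency contributes few zeros on $\mathcal C_+$.* On $\mathcal C_+$ we have $u_{L,t}\le0$. By A2(1), $u_{L,t}(\mathbf 1)\to0$. By (F2) and the maximum principle, $u_{L,t}\to0$ in $L^1_{\rm loc}(\mathcal C_+)$. The same holds for $L'$. It also holds for $L(\cdot+iv)$ and $L'(\cdot+iv)$ with $v$ real, because rescaling turns the shift into $iv/t$.

On $\mathcal C_+$, the multiplicities $\nu_+$ are bounded by those of the zeros of

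$$\prod_I(LL')(\lambda+iv_I)\,(LL')(\lambda-iv_I).$$

Therefore $A_rD_1\to0$ on $\mathcal C_+$. In the same way, $A_rD_2\to0$ on $\mathcal C_-$.

*Step 4: conclusion.* Let $r$ run through powers of two. Choose a subsequence along which Lemma 1 applies both to the above decomposition of $\operatorname{div}F$ and to the analogous decomposition of $\operatorname{div}F'$.

The bodies of $D_0$, $D_1$ and $D_2$ are summands of $\operatorname{conv}K$. The first is centrally symmetric, the second has a greatest element, and the third has a least element. By Lemma 2 all three are points. So the body of $D$ is a translate of $\operatorname{conv}K$. Interchanging the structures shows that it is also a translate of $\operatorname{conv}K'$. By A1(1), $K'=K+c$. Lemma 1(d) also gives, along the subsequence,

$$A_r(\operatorname{div}F-D)\to0,\qquad A_r(\operatorname{div}F'-D)\to0. \tag{7}$$

(b) Translating $\mu'$ does not change $\operatorname{div}F'$, so assume that $K'=K$. There is nothing to prove if $K$ is a point. Otherwise $K$ is the graph of a strictly concave, decreasing function, with endpoints $s_1$ and $s_2$. Lemma 1(a), applied along a further subsequence, gives the following fact:

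(∗) If $\sigma\ne0$ is a real measure with compact support and $\operatorname{div}F_\sigma\ge D$, then $\operatorname{conv}\operatorname{supp}\sigma=\operatorname{conv}K+M$ for some compact convex $M$.

Cut $K$ at an interior point $s_0$ into closed arcs $K_1\ni s_1$ and $K_2\ni s_2$. Write $\mu=\mu_1+\mu_2$ and $\mu'=\mu_1'+\mu_2'$ accordingly, assigning any atom at $s_0$ to the first arc. Put

$$\sigma=\mu_1*\mu'-\mu_1'*\mu=\mu_1*\mu_2'-\mu_1'*\mu_2 .$$

Suppose that $\sigma\ne0$. The first expression shows that (∗) applies. The second shows that $\sigma$ is carried by $K_1+K_2$, which has the same bounding rectangle as $K+s_0$. Hence $M=\{s_0\}$. The point $s_1+s_2-s_0$ lies strictly below the chord of $K$, so $s_1+s_2\notin\operatorname{conv}K+s_0$. Thus $\sigma$ vanishes near $s_1+s_2$. This is also true if $\sigma=0$.

By strict concavity, addition is injective on $K_1\times K_2$. It follows that $\mu\otimes\mu'=\mu'\otimes\mu$ on $O_1\times O_2$, for small neighborhoods $O_1$ and $O_2$ of $s_1$ and $s_2$. Hence $\mu'=\gamma\mu$ on $O_1$, where $\gamma=\mu'(O_2)/\mu(O_2)$.

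The support of $\mu'-\gamma\mu$ therefore has smaller horizontal width than $K$. If this measure were nonzero, (∗) would apply to it and give a contradiction. So $\mu'=\gamma\mu$, and $\gamma=1$. □

**Proof of Corollary 1.** Let $\rho$ be the function whose graph is the support, with exponentials of vectors taken coordinatewise. For $s\ne s'$,

$$\rho\big(e^{(s+s')/2}\big)>\rho\Big(\frac{e^s+e^{s'}}2\Big)\ge\frac{\rho(e^s)+\rho(e^{s'})}2\ge\sqrt{\rho(e^s)\rho(e^{s'})}.$$

So $\log\rho(e^s)$ is strictly concave, A1 holds for $\log Y^*$, and Theorem 1 applies conditionally on $X=x$.

If the error laws do not depend on $x$, then neither does $Q=F'/F$ near $0$ in $i\mathbb R^N$, and hence neither does $Q$ on $\mathbb C^N$. The translation is determined by $c\cdot\xi=\lim_{t\to\infty}t^{-1}\log Q(t\xi)$ for real $\xi$. □

**Proof of Theorem 2.** We use the preceding notation with $m=0$. Then $\Psi$ is even and equals $F'L'/(FL)$ on $\Omega$.

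(a) We know that $K'=K+c$. Write $F=GH$ and $F'=G'H$, where $\operatorname{div}H=D$ and $H(0)=1$. For an entire $f$ with $f(0)=1$ put

$$J_f(\lambda)=\frac1{2\pi}\int_0^{2\pi}\log|f(e^{i\vartheta}\lambda)|\,d\vartheta\ge0.$$

Since $J_G+J_H=J_F\le C\|\lambda\|$, the psh functions

$$n_r(\lambda)=\frac1{\log r}\int_r^{r^2}J_G(t\lambda)\,\frac{dt}{t^2}$$

lie between $0$ and $C\|\lambda\|$. By (7), $dd^cn_r\to0$ along the chosen subsequence. Every $L^1_{\rm loc}$ limit is thus harmonic, nonnegative and zero at the origin, hence identically zero. By (F2), $n_r\to0$ pointwise. The same holds with $G'$ in place of $G$.

Fix $j$, let $e_j$ be the $j$th unit vector, and put $\chi(z)=\Psi(ze_j)$. This function is even and meromorphic, and $\chi(0)=1$. Let $J(t)$ be the mean of $\log|\chi|$ on $|z|=t$. By A4(2), the zeros and poles of $\chi$ in the closed right half-plane are those of $G'(ze_j)/G(ze_j)$. The remaining ones are reflections of these. Jensen's formula gives $|J(t)|\le2J_G(te_j)+2J_{G'}(te_j)$, so

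$$\frac1{\log r}\int_r^{r^2}J(t)\,\frac{dt}{t^2}\to0. \tag{8}$$

Now apply (F5) to $u_{L,t}(ze_j)$, to $u_{F,t}(ze_j)-(\max_{s\in K}s_j)\operatorname{Re}z$, and to their primed versions. It shows that $t^{-1}\log|\chi(tz)|\to c_j\operatorname{Re}z$ in $L^1$ on bounded subsets of the right half-plane. Integrating over $1\le|z|\le2$ and using evenness, we obtain

$$\int_x^{2x}J(t)\,\frac{dt}{t^2}\to\frac{2c_j}\pi\log2\qquad\text{as }x\to\infty.$$

Since $r$ is a power of two, the left side of (8) tends to $2c_j/\pi$. Hence $c_j=0$.

(b) The function $\Gamma=\Psi/Q$ is meromorphic on $\mathbb C^N$ and equals $L'/L$ on $\Omega$. Let $b_1,\dots,b_l$ list the directions of both structures. By A5, $L$ and $L'$ are products of functions of the $b_k\cdot\lambda$. Hence $\Delta\Gamma=1$ for every choice of $v_k\perp b_k$. By Lemma 4, any $\Sigma$ along which $\Gamma$ has nonzero order is a hyperplane $\{b_k\cdot\lambda=\alpha\}$.

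Suppose there is such a $\Sigma$. By Lemma 3, $Q$ has order zero along $\Sigma$ and $-\Sigma$. Since $\Psi$ is even, $\Gamma$ has nonzero order along both. We may therefore assume that $\operatorname{Re}\alpha\ge0$. Then $\Sigma$ contains the point $\alpha\mathbf 1/(b_k\cdot\mathbf 1)$, which lies in the closure of $\mathcal C_+$.

Each $\tau_k$ enters some $U_j$ with a positive coefficient. So A4(2) implies that $\mathrm Ee^{-z\tau_k}\ne0$ for $\operatorname{Re}z\ge0$, and likewise in the second structure. Thus $L$ and $L'$ have no zeros on the closure of $\mathcal C_+$, a contradiction. We conclude that $\Gamma$ is entire and has no zeros.

Fix $\xi\in(0,\infty)^N$. The function $p(z)=\log|\Gamma(z\xi)|$ is harmonic on $\mathbb C$. On the line $\mathbb C\xi$, the function $\Gamma/\check\Gamma=\check Q/Q$ is a quotient of entire functions of exponential type and has no zeros or poles. Hadamard's theorem gives $p(z)-p(-z)=\beta\operatorname{Re}z$ for some real $\beta$.

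By (F5), $p(tz)/t$ then converges in $L^1_{\rm loc}(\mathbb C)$, and the limit is zero on the right half-plane. The limit is harmonic, so it is zero everywhere. The gradients $\nabla p(tz)$ therefore tend to zero locally uniformly in $z$, so $p$ is constant and equal to $p(0)=0$. Hence $L'(\xi)=L(\xi)$ for all $\xi\in(0,\infty)^N$, and $P'=P$.

(c) By part (a) and Theorem 1(b), $\mu'=\mu$. So $\chi(z)=L'(ze_j)/L(ze_j)$ on the closed right half-plane. By A4(2) and evenness, $\chi$ is entire and has no zeros. The argument of the last paragraph, with $p=\log|\chi|$ and $\beta=0$, gives $\chi=1$. □

**Proof of Theorem 3.** Under (i), each point of $K$ is the unique maximizer on $\operatorname{conv}K$ of a linear function with positive coefficients. It is therefore extreme and undominated. Every other point of $\operatorname{conv}K$ shares its first $N-1$ coordinates with a point of $K$, which must dominate it. So (i) implies A1. Clearly (ii) implies A2, and (iii) implies A4(2).

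Any sequence in $\Theta_B$ has a subsequence along which both measures converge weakly and the supports $K$ converge in Hausdorff distance. The lower bounds in (ii) pass to the limit, and they show that the limit set is the support of the limit measure. The other conditions also pass to the limit. Hence $\Theta_B$ is weakly compact, and $\theta\mapsto K$ is continuous on it.

Let $\theta_0\in\Theta_{B_0}$ be the true value and $\phi$ the characteristic function of $Z$. Define $C(\theta)$ as $C_n(\theta)$ with $\phi$ in place of $\hat\phi_n$. Both criteria are continuous in $\theta$, $C(\theta_0)=0$, and

$$\sup_\theta\big|C_n(\theta)^{1/2}-C(\theta)^{1/2}\big|\le\epsilon_n:=\|\hat\phi_n-\phi\|_{L^2(w)}.$$

We have $\mathrm E\epsilon_n\le n^{-1/2}$, and changing one observation changes $\epsilon_n$ by at most $2/n$. By the bounded differences inequality and the Borel–Cantelli lemma, almost surely $\epsilon_n\le n^{-1/2}\log n$ for all large $n$. On this event, $\hat B\le B_0$ eventually, and $C(\hat\mu,\hat P)\to0$.

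Every limit point $\theta'\in\Theta_{B_0}$ of the estimates thus has $C(\theta')=0$. The characteristic function of $V$ is real and does not vanish near zero, so $\phi_{\theta'}/\phi_{\theta_0}$ is real near zero. This is (5) with $m=0$. The proof of Theorem 1(a) gives $K'=K+c$, and under (iii) the proof of Theorem 2(a) gives $c=0$. Compactness and the continuity of $\theta\mapsto K$ complete the proof. □
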